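\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The End-to-End Cost of Packetization: Limits of Open-Loop Scheduling in Time-Sensitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parekh--Gallager delay bound charges a flow of rate $\rho$ and maximum packet length $l^M$ a time $l^M/\rho$ at every hop after the first. This paper determines how much of this charge is necessary for sure delay guarantees in store-and-forward networks. It considers all open-loop schedulers, which may use synchronized clocks, any precomputed plan and unlimited information from upstream, but no feedback. For identical token-bucket flows with burst $\sigma$ on fully reserved $H$-hop paths, the optimal guarantee in the worst topology tends to $[\sigma+(H-1)(l^M-\gamma)]/\rho$ as the number of flows per link grows. Here $\gamma$ is the greatest common divisor of the permitted packet lengths. The charge thus vanishes with one length, and is needed almost in full once two lengths differ by a byte. At load $u<1$, for order-preserving schedulers and in the same limit, the number of times $(l^M-\gamma)/\rho$ must be paid is $(1+o(1))\kappa z$ as $H$ and $\kappa=u/(1-u)$ grow, where $2\ln\frac{1}{1-z}-z=H/\kappa$. A new scheduler attains this value, which is about $0.54H$ when $H=\kappa$.
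\end{abstract}

\section{Introduction}\label{sec-1}

Time-Sensitive Networking (TSN) offers several ways of bounding latency, from priorities and asynchronous shapers to gates driven by a common clock \cite{8021Q,Tutorial}. Their guarantees are commonly derived with network calculus \cite{Chang00,NetCal}. Such a derivation has to respect packetization: a switch cannot forward a packet before it has received the last bit.

Jiang \cite{Jiang24} showed that several service curves in the TSN literature neglect this effect, and pointed out that variable packet lengths call for particular care. Using a new packet-level model, the $g^x$-server, he also showed that the resulting single-node delay bounds can be recovered; see \cite{Ehsan23} for related nodal bounds. At one node, then, a good enough analysis removes the apparent cost of packetization.

Along a path, the known bounds do contain such a cost. Under weighted fair queueing (WFQ), a token-bucket $(\sigma,\rho)$ flow with $H$ hops has delay at most
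\begin{equation}\label{eq-pg}
\frac{\sigma}{\rho}+(H-1)\frac{l^M}{\rho}+\sum_{e}\frac{l^M_e}{c_e}.
\end{equation}
The sum is over the links of the path, $c_e$ is the link rate, and $l_e^M$ is the largest packet length on the link. This is the Parekh--Gallager bound \cite{PG94} in the form of \cite{GLV97}. Its middle term is absent from the fluid model and dominates for low-rate flows with small bursts. We ask whether a better \emph{scheduler} can remove it.

Earlier work suggests that it can. Building on \cite{LMR94}, Andrews et al.\ \cite{Andrews00} replaced the product of $H$ and $1/\rho$ by a constant times their sum, for unit-length packets at a fixed load below one. Andrews and Zhang \cite{AZ99} gave a simple coordinated scheduler with a similar additive form. On the side of lower bounds, optimal scheduling of a single link is well understood \cite{GGP97,LWF96}, as are its computational costs \cite{XL02}, and a constant-factor bound is known for routing a finite set of unit packets \cite{Rothvoss}. To our knowledge, no previous result shows that the middle term of (\ref{eq-pg}) is necessary for a class of schedulers that includes time-triggered and coordinated ones.

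In this paper we answer the question for \emph{open-loop} schedulers, in which run-time information travels only downstream. Let $\gamma$ be the greatest common divisor of the permitted packet lengths and $w=l^M-\gamma$. The contributions are:
\begin{itemize}
\item A lower bound on the rate-weighted sum of the delay guarantees in every acyclic, fully reserved network with independent inputs. WFQ meets it up to $\gamma$ per flow and hop and one packet per link, cf.\ Theorem~\ref{th-1}.
\item The exact optimum $[\sigma+(H-1)w]/\rho$ at full load, for identical flows, in the worst topology and in the limit of many flows per link, cf.\ Theorem~\ref{th-2} and Corollary~\ref{cor-1}.
\item In the same setting with order-preserving schedulers, a lower bound for every load below one, and a new scheduler that matches it asymptotically for long paths and high loads, cf.\ Theorems~\ref{th-3} and~\ref{th-4} and Corollary~\ref{cor-2}.
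\end{itemize}

Section~\ref{sec-2} gives the model and Section~\ref{sec-3} the standard tools. Section~\ref{sec-4} treats full load and Section~\ref{sec-5} treats lower loads. Section~\ref{sec-6} concludes.

\section{Open-Loop Scheduling, and System Model}\label{sec-2}

\subsection{System Model}
A network is a finite directed graph whose link $e$ has rate $c_e$. Flow $f$ follows a fixed path of $H_f$ distinct links. A packet may be sent on a link only after it has been received in full from the preceding one. Buffers are unlimited, and propagation and processing times are zero.

The packet lengths of $f$ belong to a finite set $\Lambda_f$ of positive integers. We write
$$l_f^M=\max\Lambda_f,\quad \gamma_f=\gcd\Lambda_f,\quad w_f=l_f^M-\gamma_f .$$
Every sufficiently large multiple of $\gamma_f$ is a sum of elements of $\Lambda_f$. Let $G_f\ge0$ be such that this holds for all multiples that are at least $G_f$. If all integer lengths from $l^m$ to $l^M\ge 2l^m$ are permitted, then $\gamma=1$ and we can take $G=l^m$. The index $f$ is dropped when it is clear.

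An \emph{input} of a flow is a sequence of packets with arrival times $a(n)$ and lengths $l(n)$. With $L(m,n)=\sum_{k=m}^{n-1}l(k)$, it must satisfy
\begin{equation}\label{eq-tb}
L(m,n)+l(n)\le\sigma+\rho\,(a(n)-a(m)),\quad m\le n,
\end{equation}
where $\sigma\ge l^M$. Packet $n$ leaves its last link at time $d(n)$. A scheduler \emph{guarantees} delay $D_f$ to $f$ if $d(n)-a(n)\le D_f$ for all its packets and all inputs of all flows.

Let $A_f^0(t)$ be the total length of the packets of $f$ that arrive before $t$. For $h\ge1$, let $A_f^h(t)$ be the total length of those that have completed hop $h$ by time $t$. Clearly $A_f^h\le A_f^{h-1}$.

\subsection{Open-Loop Schedulers}
For a node $v$, let $U(v)$ be the set of flows that enter the network at $v$ or at a node from which $v$ can be reached.

\begin{definition}
A deterministic scheduler is open-loop if the transmissions on each link leaving $v$ are a function of the inputs of the flows in $U(v)$.
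\end{definition}

The function is arbitrary. It may depend on the whole network configuration, on absolute time, and even on future arrivals of the flows in $U(v)$. Strict priority, credit-based and asynchronous shaping, timed gates, WFQ, and schemes that carry state in packet headers are all open-loop. Back-pressure and a run-time central controller are not.

A scheduler is \emph{order-preserving} if the packets of each flow complete every hop in their order of arrival. Our lower bounds allow transmissions to be preempted and resumed. The schedulers we construct are non-preemptive and order-preserving.

Put $S_f^0=\{f\}$, and for $h\ge 1$ put $S_f^h=U(v)$, where $v$ is the tail of the $h$-th link of $f$. Then $f\in S_f^h$, and $A_f^h$ depends only on the inputs of the flows in $S_f^h$. When a link is understood, $h(f)$ denotes its position on the path of $f$.

\begin{definition}
A network has independent inputs if, for every link, the sets $S_f^{h(f)-1}$ of the flows on that link are pairwise disjoint.
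\end{definition}

One example is a tandem in which a through flow meets fresh one-hop flows on each link. Another, in which all paths are long, is the \emph{butterfly} $\mathcal B(N,H)$. Its nodes are $(h,x)$ with $0\le h\le H$ and $x\in\{1,\dots,N\}^H$. There is a link from $(h-1,x)$ to $(h,x')$ whenever $x$ and $x'$ agree outside coordinate $h$. At each node of layer $0$, $N$ flows enter for each outgoing link. At each node of layers $1,\dots,H-1$, the $N$ flows of each incoming link continue on $N$ different outgoing links.

Every flow of the butterfly has $H$ hops and every link carries $N$ flows. For $h\ge1$, the flows on a link leaving $(h,x)$ come from $N$ nodes $(h-1,x')$ with different values of $x'_h$. Every entry node that reaches $(h-1,x')$ has $h$-th coordinate $x'_h$. Hence the butterfly has independent inputs.

\subsection{Additional Notation}
Fix $\sigma,\rho,\Lambda$ and a load $u\in(0,1]$. In an \emph{$(N,H,u)$-network}, all flows have these parameters and at most $H$ hops, and every link has rate $c=N\rho/u$ and at most $N$ flows. Cycles are allowed. We denote by $D^*(N,H,u)$ the supremum, over these networks, of the infimum of the delays that an order-preserving open-loop scheduler can guarantee to all flows.

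For $u<1$, define
\begin{gather*}
\kappa=\frac{u}{1-u},\qquad \Phi(z)=2\ln\frac1{1-z}-z,\\
\Psi(H,u)=\kappa\,\Phi^{-1}(H/\kappa).
\end{gather*}
The function $\Phi$ increases from $0$ to $\infty$ on $[0,1)$. Its power series gives $z\le\Phi(z)\le z/(1-z)$, so
\begin{equation}\label{eq-psi}
\frac{H\kappa}{H+\kappa}\le\Psi(H,u)\le\min\{H,\kappa\}.
\end{equation}
Finally, $(x)^+=\max\{x,0\}$ and
$$\delta=\sqrt{2\ln(2\mathrm{e}NH)/N}.$$
Note that $\delta\ge1/N$, and that $\delta\to0$ as $N\to\infty$.

\section{Scheduling Basics}\label{sec-3}

Following \cite{Jiang24}, a system is a \emph{$g^x$-server} if
$$d(n)\le\max_{m\le n}\{a(m)+g(L(m,n))\}+x(l(n)).$$
If $g(v)=v/\rho+E$ and $x(v)=v/\rho$, then (\ref{eq-tb}) gives the delay bound $\sigma/\rho+E$ \cite[Corollary 2]{Jiang24}.

Our schedulers give each packet a release time and a deadline at each hop. Whenever a link is free, it starts the released packet with the earliest deadline, breaking ties within a flow by packet number. We call this rule EDF. The first lemma below is the usual demand criterion for EDF, cf.\ \cite{GGP97,LWF96}. The second uses random offsets and the local lemma, as in \cite{LMR94,Andrews00}. Both are proved in the Appendix.

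\begin{lemma}\label{lm-edf}
Consider a link of rate $c$ whose packets have length at most $l^M$ and deadlines no earlier than their release times. Suppose that, for all $s\le t$, the packets with release time and deadline in $[s,t]$ have total length at most $c(t-s+\epsilon_0)$. Then EDF completes every packet by its deadline plus $\epsilon_0+l^M/c$.
\end{lemma}

\begin{lemma}\label{lm-phase}
Consider an $(N,H,u)$-network, a period $K>0$ and arbitrary offsets $o_{f,e}$. There are phases $\theta_f$ such that, for every link $e$, every interval of length $y$ contains at most $N(y/K+\delta)$ of the points $\theta_f+o_{f,e}+iK$, where $f$ ranges over the flows on $e$ and $i$ over $\mathbb Z$.
\end{lemma}

\section{The Cost of Packetization at Full Load}\label{sec-4}

\subsection{Decoupling the Flows}
An open-loop scheduler need not give any flow a service guarantee of its own. We first show that, with independent inputs, such guarantees can nevertheless be extracted from it.

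Restrict each flow $f$ to a finite nonempty set $\mathcal P_f$ of inputs. For $p\in\mathcal P_f$, let $W_f^h(t,p)$ be the minimum of $A_f^h(t)$ over the inputs of all other flows, given that $f$ has input $p$. For $s\le t$, define
$$B_f^h(s,t)=\max_{p\in\mathcal P_f}\big(W_f^h(t,p)-W_f^{h-1}(s,p)\big)^+ .$$
All these quantities are multiples of $\gamma_f$, and $B_f^h(t,t)=0$.

\begin{lemma}\label{lm-dec}
For an open-loop scheduler in a network with independent inputs, every link $e$ and all $s\le t$ satisfy
$$\sum_{f\text{ on }e}B_f^{h(f)}(s,t)\le c_e(t-s).$$
\end{lemma}

\begin{proof}
For each $f$ on $e$, let $p_f$ attain the maximum in $B_f^{h(f)}(s,t)$. Choose inputs for the flows in $S_f^{h(f)-1}$, with $p_f$ for $f$, that attain $W_f^{h(f)-1}(s,p_f)$. The sets are disjoint, so these choices can be made at the same time. Give the remaining flows any of their permitted inputs.

In the resulting execution, each $f$ on $e$ has
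$$A_f^{h(f)-1}(s)=W_f^{h(f)-1}(s,p_f),\quad A_f^{h(f)}(t)\ge W_f^{h(f)}(t,p_f).$$
A packet counted in $A_f^{h(f)}(t)$ but not in $A_f^{h(f)-1}(s)$ is sent on $e$ entirely within $[s,t]$. Hence $e$ sends at least $B_f^{h(f)}(s,t)$ of flow $f$ in this interval. Summing over $f$ proves the lemma.
\end{proof}

This is a cut-and-paste argument of the kind used in communication complexity \cite{KN97}. Its use here is that $B_f^h(s,t)$ acts as an allowance that does not depend on the packet lengths. The source can therefore choose lengths that fit the allowances badly.

To describe such inputs, lay the packets of a flow end to end on $[0,\infty)$ and call their endpoints, including $0$, \emph{boundaries}. In the \emph{greedy input} with start $t_0$ and burst $\sigma\ge l^M$, the packet ending at position $y$ arrives at time $t_0+(y-\sigma)^+/\rho$. This input satisfies (\ref{eq-tb}). Indeed, let packets $m\le n$ end at $y\le y'$. If $y\ge\sigma$, the left side of (\ref{eq-tb}) is at most $l^M+y'-y$. If $y<\sigma$, it is at most $y'$. In both cases (\ref{eq-tb}) follows.

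\subsection{Lower Bound}

\begin{theorem}\label{th-1}
Consider any open-loop scheduler, order-preserving or not.

(i) Suppose the network is acyclic and has independent inputs, and $\sum_{f\text{ on }e}\rho_f=c_e$ for every link. If the scheduler guarantees delays $D_f$, then
\begin{equation}\label{eq-law}
\sum_f\rho_fD_f\ge\sum_f\big[\sigma_f-\gamma_f+(H_f-1)w_f\big].
\end{equation}

(ii) In $\mathcal B(N,H)$ with identical flows and $c=N\rho$, a delay $D$ guaranteed to all flows satisfies
$$D\ge\frac{\sigma+(H-1)w}{\rho}.$$
\end{theorem}

\begin{proof}
Choose $T_0\ge\max_f\{D_f+(2l_f^M+G_f)/\rho_f\}$. As the network is acyclic, we can assign a time to each node so that the time grows by at least $T_0$ along every link.

Consider one flow, and let $t_0<\dots<t_H$ be the times of the nodes on its path. Put
$$\alpha_h=\sigma+\rho(t_h-t_0-D),\qquad 1\le h\le H,$$
and let $Y$ be the largest multiple of $\gamma$ not exceeding $\alpha_H$.

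\emph{The inputs.} Let $r=(r_1,\dots,r_{H-1})$ be any vector of multiples of $\gamma$ modulo $l^M$. For $1\le h<H$, place a run of packets of length $l^M$ as follows. It starts at the position congruent to $r_h$ in $(\alpha_h-l^M,\alpha_h]$, and ends at its first boundary that is at least $\alpha_h+\rho D$.

By the choice of $T_0$, the runs are disjoint and lie in $[0,Y]$. The stretches before, between and after them have lengths that are multiples of $\gamma$ and at least $G$. Fill these stretches with packets from $\Lambda$. Let $p(r)$ be the greedy input for this sequence, with start $t_0$ and burst $\sigma$, and let $\mathcal P$ be the set of all $p(r)$.

Under $p(r)$, packets ending at or before $\alpha_h$ arrive by $t_h-D$, so they are delivered by $t_h$. Packets ending after $\alpha_h+\rho D$ arrive after $t_h$. All other packets belong to the $h$-th run. Thus $A^h(t_h)\equiv r_h \pmod{l^M}$, whatever the other flows do. Writing $x_h=W^h(t_h,p(r))$, we have
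$$x_0=0,\qquad x_h\equiv r_h\ \ (1\le h<H),\qquad x_H=Y .$$

\emph{The choice of $r$.} With these input sets fixed for all flows, put $b_h=B^h(t_{h-1},t_h)$. These numbers do not depend on $r$. Set $r_0=0$ and
$$r_h\equiv r_{h-1}+b_h+\gamma \pmod{l^M},\qquad 1\le h<H.$$
The number $b_h-(x_h-x_{h-1})$ is nonnegative for every $h$. For $h<H$ it is congruent to $-\gamma$ modulo $l^M$, so it is at least $w$. Summing over $h$ gives
\begin{equation}\label{eq-one}
Y+(H-1)w\le\sum_{h=1}^H b_h .
\end{equation}

\emph{Summation over flows.} All flows on a link use the same pair of node times. Lemma~\ref{lm-dec} and full reservation therefore give
$$\sum_f\sum_h b_{f,h}\le\sum_f\rho_f(t_{f,H_f}-t_{f,0}).$$
Moreover, $Y_f\ge\sigma_f-\gamma_f+\rho_f(t_{f,H_f}-t_{f,0}-D_f)$. Together with (\ref{eq-one}), this proves (i).

For (ii), give layer $h$ the time $hT_0$, and choose $T_0$ so that $\alpha_H$ is a multiple of $\gamma$. Then $Y=\alpha_H$ for every flow, and the term $-\gamma$ does not arise.
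\end{proof}

\subsection{A Matching Scheduler}
In the constructions we choose the time unit so that $\rho=1$. Flow $f$ has \emph{slots} at the times $\theta_f+i\gamma$, $i\in\mathbb Z$. On arrival, packet $n$ takes the earliest $l(n)/\gamma$ consecutive slots that follow those of packet $n-1$ and are not before $a(n)$. Let $t^-(n)$ and $t^+(n)$ be the first and the last of them. They are carried in the packet header.

Go back from $n$ to the first packet $m$ of the current stretch of consecutively occupied slots. Then $t^-(m)<a(m)+\gamma$ and $t^+(n)=t^-(m)+L(m,n)+l(n)-\gamma$. Hence
\begin{equation}\label{eq-slot}
t^+(n)\le\max_{m\le n}\{a(m)+L(m,n)\}+l(n)\le a(n)+\sigma .
\end{equation}

\begin{theorem}\label{th-2}
Every $(N,H,u)$-network with $u\le1$ has a non-preemptive, order-preserving open-loop scheduler under which each path is a $g^x$-server with
$$g(v)=\frac{v+(H-1)w+2H\delta l^M}{\rho},\qquad x(v)=\frac v\rho .$$
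It guarantees the delay $[\sigma+(H-1)w+2H\delta l^M]/\rho$.
\end{theorem}

\begin{proof}
Put $\epsilon=\delta\gamma+l^M/c\le2\delta l^M$ and $o_h=(h-1)(w+\epsilon)$. At hop $h$, give packet $n$ the release time $t^-(n)+o_h$ and the deadline $t^+(n)+o_h$. Take the phases from Lemma~\ref{lm-phase}, with period $\gamma$ and these offsets.

If the release time and deadline of a packet lie in $[s,t]$, so do all its shifted slots. On any link, such packets therefore have total length at most
$$\gamma N\Big(\frac{t-s}{\gamma}+\delta\Big)\le c(t-s+\delta\gamma).$$
Run EDF on each link as if all packets were present at their release times. By Lemma~\ref{lm-edf}, packet $n$ completes hop $h$ by $t^+(n)+o_h+\epsilon$. As $t^+(n)-t^-(n)\le w$, this is no later than its next release time. Also $a(n)\le t^-(n)$, so every packet is indeed present when it is released.

Finally, $d(n)\le t^+(n)+(H-1)w+H\epsilon$, and (\ref{eq-slot}) completes the proof.
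\end{proof}

\begin{corollary}\label{cor-1}
For all $\sigma,\rho,\Lambda$ and $H$,
$$\lim_{N\to\infty}D^*(N,H,1)=\frac{\sigma+(H-1)(l^M-\gamma)}{\rho}.$$
\end{corollary}

\subsection{Implication}
Multiply (\ref{eq-pg}) by $\rho_f$ and sum over the flows. The result exceeds the right side of (\ref{eq-law}) by only $\sum_fH_f\gamma_f+\sum_e l_e^M$. In the networks of Theorem~\ref{th-1}, an open-loop scheduler can therefore do little more than move delay from one flow to another.

The dependence on $\Lambda$ is abrupt. Take $\rho=1$~Mb/s, $H=7$ and full load. If all packets have 1542 bytes, the packetization term in Corollary~\ref{cor-1} is zero. If packets of 1541 bytes are also permitted, it is about 74~ms.

\section{The Cost of Packetization with Spare Capacity}\label{sec-5}

Throughout this section, $u<1$ and $w>0$. Spare capacity offers an alternative to paying at every hop. Each flow can be given a fixed window in a cycle, as with timed gates or framing \cite{Golestani}. Up to $w$ of a window may stay unused, a remainder familiar from deficit round robin \cite{DRR,BSS12}. The spare capacity covers this loss if the cycle lasts about $\kappa w/\rho$. So $w/\rho$ can be paid about $H$ times or about $\kappa$ times. We show that the optimum is about $\Psi(H,u)$ times, which is less than both.

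Both bounds lead to the same integral. For $0<E<K$ and $0\le\mu\le E$, put
$$\eta_{E,K}(\mu)=\min\Big\{\frac EK,\sqrt{\frac{2\mu}{K}},\sqrt{\frac{2(E-\mu)}{K}}\Big\}.$$
Then
\begin{equation}\label{eq-int}
\int_0^E\frac{d\mu}{1-\eta_{E,K}(\mu)}=K\,\Phi(E/K).
\end{equation}
To see this, let $z=E/K$. Each of the two end pieces of length $Kz^2/2$ contributes $K\int_0^z\eta\,d\eta/(1-\eta)=K(-z-\ln(1-z))$. The middle piece contributes $(Kz-Kz^2)/(1-z)=Kz$.

In the proofs of this section we rescale data and time so that $\rho=w=1$. Then $c=N(1+1/\kappa)$, and every integer is a multiple of $\gamma$.

\subsection{Lower Bound}

\begin{theorem}\label{th-3}
In $\mathcal B(N,H)$ with identical flows and $c=N\rho/u$, a delay $D$ guaranteed to all flows by an order-preserving open-loop scheduler satisfies
$$D\ge\frac{w\,\Psi(H,u)-9l^M-2G}{\rho}.$$
\end{theorem}

\begin{proof}
Fix an integer $T$. For every flow, let $\mathcal P$ consist of all greedy inputs with start $0$, burst $l^M$ and total length in $[T+2l^M,T+3l^M]$. Put $C=2l^M+G$ and
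$$\pi(b)=\begin{cases}b,&0\le b<C,\\ b-1,&b\ge C.\end{cases}$$
For each flow and integer times $s,t\in[0,T]$, define $Y^0(t)=t+l^M$ and
\begin{equation}\label{eq-dp}
Y^h(t)=\min_{s\le t}\big\{Y^{h-1}(s)+\pi(B^h(s,t))\big\}.
\end{equation}
Taking $s=t$ shows that $Y^h\le Y^{h-1}$.

\emph{Step 1: $Y^H(t)\ge t-D$.} Unroll (\ref{eq-dp}) into times $t_0\le\dots\le t_H=t$ that attain the minima, and put $b_h=B^h(t_{h-1},t_h)$. Let $y_0$ be the largest multiple of $\gamma$ not exceeding $t_0+l^M$, and let $y_h=y_{h-1}+\pi(b_h)$. Then $y_H\le Y^H(t)\le T+l^M$.

For each $h$ with $b_h\ge C$, place a packet on $[y_h,y_h+l^M]$. For such $h$ we have $y_h-y_{h-1}\ge l^M+G$. So the stretches before and between these packets can be filled from $\Lambda$. Append packets to obtain an input $p\in\mathcal P$.

Let $x_h=W^h(t_h,p)$. Since order is preserved, $x_h$ is a boundary of $p$. We claim that $x_h\le y_h$. This holds for $h=0$. If it holds for $h-1$, then $x_h\le y_{h-1}+b_h$. For $b_h<C$, the right side is $y_h$. For $b_h\ge C$, it is $y_h+l^M-\gamma$, and there is no boundary in $(y_h,y_h+l^M)$. This proves the claim.

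For $t\ge D$, all packets ending at or before $t-D+l^M$ are delivered by $t$, so $x_H\ge t-D$. For $t<D$ this inequality is trivial. Hence $Y^H(t)\ge y_H\ge x_H\ge t-D$.

\emph{Step 2: averaging.} Put $Q^h(t)=t+l^M-Y^h(t)$ and $D_1=D+l^M$. By Step 1,
$$0=Q^0(t)\le Q^1(t)\le\dots\le Q^H(t)\le D_1 .$$
For $t=s+y$ with an integer $y\ge0$, let
$$Z=Y^h(t)-Y^{h-1}(s)=y-Q^h(t)+Q^{h-1}(s).$$
By (\ref{eq-dp}), $Z\le\pi(B^h(s,t))$. Thus $B^h(s,t)\ge Z$ always, and $B^h(s,t)\ge Z+1$ if $Z\ge C$.

For fixed $h$ and $y$, average over all flows and over $s$. Let $T\to\infty$ along a subsequence on which the following countably many bounded averages all converge. Denote by $\mu_h$ the limiting average of $Q^h$, and by $P_h(y)$ the limiting frequency of the event $Z<C$. Put $\Delta_h=\mu_h-\mu_{h-1}\ge0$.

By Lemma~\ref{lm-dec}, the average of $B^h(s,s+y)$ is at most $y(1+1/\kappa)$. The average of $Z$ tends to $y-\Delta_h$, because the $Q^h$ are bounded and end effects vanish. Therefore
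\begin{equation}\label{eq-P}
P_h(y)\ge1-\Delta_h-y/\kappa .
\end{equation}

\emph{Step 3: the event $Z<C$ needs a lag.} This event implies both
$$y<C+Q^h(t)\quad\text{and}\quad y<C+D_1-Q^{h-1}(s).$$
Count the possible values of $y$, first for each fixed $t$ and then for each fixed $s$. This gives
$$\sum_{y\ge0}P_h(y)\le C+1+\min\{\mu_h,\ D_1-\mu_{h-1}\}.$$
Also $P_h(y)=0$ for $y\ge C+D_1$.

Suppose $\Delta_h<1$. The sum of $(1-\Delta_h-y/\kappa)^+$ over the integers $y\ge0$ is at least the corresponding integral. So (\ref{eq-P}) yields
\begin{align}
\tfrac12\kappa(1-\Delta_h)^2&\le C+1+\min\{\mu_h,D_1-\mu_{h-1}\},\label{eq-a1}\\
\kappa(1-\Delta_h)&\le C+1+D_1,\label{eq-a2}
\end{align}
where (\ref{eq-a2}) uses $y=\lceil C+D_1\rceil$.

\emph{Step 4: summing over hops.} Put $E=D_1+2(C+2)$. We show that $E\ge\Psi(H,u)$. By (\ref{eq-psi}), we may assume $E<\kappa$.

The intervals $I_h=[\mu_{h-1}+C+2,\ \mu_h+C+2]$ lie in $[0,E]$ and have disjoint interiors. If $\Delta_h<1$, every $\mu\in I_h$ satisfies
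$$\mu\ge C+1+\mu_h,\qquad E-\mu\ge C+1+D_1-\mu_{h-1}.$$
Then (\ref{eq-a1}) and (\ref{eq-a2}) give $\Delta_h\ge1-\eta_{E,\kappa}(\mu)$ on $I_h$. Since $I_h$ has length $\Delta_h$,
$$\int_{I_h}\frac{d\mu}{1-\eta_{E,\kappa}(\mu)}\ge1 .$$
If $\Delta_h\ge1$, this inequality is immediate.

Summing over $h$ and using (\ref{eq-int}), we obtain $H\le\kappa\Phi(E/\kappa)$, that is, $E\ge\Psi(H,u)$. Finally, $E=D+5l^M+2G+4\le D+9l^M+2G$.
\end{proof}

The proofs of Theorems~\ref{th-1} and~\ref{th-3} use only countably many inputs, and this collection does not depend on the scheduler once the claimed delays are fixed. Both theorems therefore extend to randomized schedulers that meet the guarantee with probability one on every input, even with shared randomness: fix a seed that works for the whole collection.

\subsection{The Pace-Car Scheduler}
The proof above indicates what a good scheduler should do. It should keep long silent gaps in each flow, since no capacity is wasted on a flow that is known to be silent. It should also open and close these gaps gradually, so that the waiting is spread over many hops.

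The following scheduler does both. Once per period, a fictitious slow ``pace car'' sets out along the path of each flow. A packet travels without planned waiting until it catches up with the car. It then follows the car until its waiting budget is spent, and after that it again travels without planned waiting.

\begin{theorem}\label{th-4}
Every $(N,H,u)$-network with $u<1$ and $w>0$ has a non-preemptive, order-preserving open-loop scheduler that guarantees the delay
$$\frac{\sigma+w\,[\Psi(H,u)+3\sqrt\kappa+2]}{\rho}
+\frac{H\delta\,(2w\lceil\sqrt\kappa\rceil^2+l^M)}{\rho}.$$
\end{theorem}

\begin{proof}
Put $J=\lceil\sqrt\kappa\rceil$, $K=J^2$ and $E=K\Phi^{-1}(H/K)<K$. Write $\eta=\eta_{E,K}$.

\emph{Step 1: the timetable.} For $j=0,\dots,J-1$ and $0\le q\le K-J+E$, let
$$\tau_q(j)=\operatorname{median}\{jJ,\ q,\ jJ+E\}.$$
Here $q$ is the time of the pace car and $E$ is the waiting budget. The function $\tau_q(j)$ is nondecreasing in $j$ and in $q$. The mean lag
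$$\mu(q)=\frac1J\sum_j(\tau_q(j)-jJ)$$
is continuous and nondecreasing, and runs from $0$ to $E$.

The gap between the last time of one period and the first time of the next is
\begin{align*}
S(q)&=K+\tau_q(0)-\tau_q(J-1)\\
&=\min\{q+J,\ E+J,\ K,\ K+E-q\}>0.
\end{align*}
Comparing sums with integrals gives
\begin{align*}
\mu(q)&\le\frac1J\sum_j(q-jJ)^+\le\frac{(q+J)^2}{2K},\\
E-\mu(q)&\le\frac1J\sum_j(jJ+E-q)^+\le\frac{(K+E-q)^2}{2K}.
\end{align*}
Each of the four terms in $S(q)$ is therefore at least $K\eta(\mu(q))$, and so is $S(q)$.

By (\ref{eq-int}), there are $0=q_0<\dots<q_H$ with
$$\int_0^{\mu(q_h)}\frac{d\mu}{1-\eta(\mu)}=h.$$
Put $\Delta_h=\mu(q_h)-\mu(q_{h-1})$. By the mean value theorem, some $q_h^*\in[q_{h-1},q_h]$ satisfies $\Delta_h=1-\eta(\mu(q^*_h))$. Hence
\begin{equation}\label{eq-gap}
S(q_h^*)\ge K(1-\Delta_h).
\end{equation}

\emph{Step 2: the scheduler.} Assign slots as in Section~\ref{sec-4}. For $i\in\mathbb Z$ and $0\le j<J$, let \emph{train} $(i,j)$ of flow $f$ consist of the packets with
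$$t^+(n)\in\big(\theta_f+iK+(j-1)J,\ \theta_f+iK+jJ\big].$$
Any $k\ge1$ consecutive trains have total length at most $kJ+1$. Indeed, their intervals contain $kJ/\gamma$ slots, and the first packet occupies at most $w/\gamma$ earlier slots.

Put $\epsilon=2K\delta+l^M/c$. At hop $h$, with $\xi_f=\theta_f+(h-1)\epsilon$, the packets of train $(i,j)$ have
\begin{align*}
\text{release time}\quad&\xi_f+iK+\tau_{q_{h-1}}(j),\\
\text{deadline}\quad&\xi_f+iK+\tau_{q_h}(j).
\end{align*}
Both are nondecreasing along the sequence of trains. Take the phases from Lemma~\ref{lm-phase}, with period $K$ and offsets $(h-1)\epsilon$. More precisely, apply that lemma in the finer form given at the end of Appendix B: on each link, if $N_h$ flows are at their $h$-th hop, every interval of length $y$ contains at most $N_hy/K+\delta_h$ of their points, where $\sum_hN_h\le N$ and $\sum_h\delta_h\le N\delta$.

\emph{Step 3: the demand on a link.} Fix a link and a window $[s,s+y]$, and consider the $N_h$ flows for which this link is hop $h$. Say that a train \emph{fits} if its release time and deadline lie in the window. The fitting trains of a flow are consecutive. Their total length is thus at most $J$ per fitting train, plus $1$ per flow that has one.

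Let $\lambda_j=\tau_{q_h}(j)-\tau_{q_{h-1}}(j)$, so that $\sum_j\lambda_j=J\Delta_h$. Train $(i,j)$ fits exactly when $\xi_f+iK$ lies in
$$I_j=[s-\tau_{q_{h-1}}(j),\ s+y-\tau_{q_h}(j)],$$
a possibly empty interval of length $(y-\lambda_j)^+$.

Let $P$ be the fraction of the circle $\mathbb R/K\mathbb Z$ covered by the $I_j$. Clearly $P\le Jy/K=y/J$. For a second bound, note that the window must contain the time $\xi_f+iK+\tau_{q_h^*}(j)$ of every fitting train. So no train fits when the window lies strictly inside a gap of length $S(q_h^*)$. With (\ref{eq-gap}), we obtain
$$P\le\min\{y/J,\ \Delta_h+y/K\}.$$
Moreover, $\sum_j\min\{\lambda_j,y\}\ge\min\{J\Delta_h,y\}$, so
$$\frac1J\sum_j(y-\lambda_j)^+\le y-\min\{\Delta_h,\ y/J\}.$$

The covered part of the circle consists of at most $J$ disjoint arcs. The fitting trains of these $N_h$ flows therefore have total length at most
\begin{align*}
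&J\sum_j\Big(\frac{N_h(y-\lambda_j)^+}{K}+\delta_h\Big)+N_hP+J\delta_h\\
&\qquad\le N_h\Big(y+\frac yK\Big)+2K\delta_h .
\end{align*}
Sum over $h$. Since $K\ge\kappa$, the result is at most $c(y+2K\delta)$.

\emph{Step 4: the delay.} By Lemma~\ref{lm-edf}, each packet completes hop $h$ within $\epsilon$ of its deadline, which is by its next release time. Its first release time is at least $t^+(n)\ge a(n)$. As in Theorem~\ref{th-2}, the schedule is therefore feasible. By (\ref{eq-slot}), the delay is at most $\sigma+J+E+H\epsilon$.

Finally, $J\le\sqrt\kappa+1$, $l^M/c\le\delta l^M$, and
$$E\le K\Phi^{-1}(H/\kappa)\le\Psi+K-\kappa\le\Psi+2\sqrt\kappa+1 .$$
Restoring the units completes the proof.
\end{proof}

\begin{corollary}\label{cor-2}
Fix $\sigma,\rho$ and $\Lambda$ with $w>0$, and let $\nu=\min\{H,\kappa\}\ge1$. As $N\to\infty$, both the lower and the upper limit of $D^*(N,H,u)$ equal
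$$\frac{l^M-\gamma}{\rho}\,\Psi(H,u)\,\big(1+O(\nu^{-1/3})\big).$$
The implied constant depends only on $\sigma$ and $\Lambda$.
\end{corollary}

\begin{proof}
By (\ref{eq-psi}), $\Psi\ge\nu/2$, so the lower bound follows from Theorem~\ref{th-3}. If $H\le\kappa^{3/4}$, then (\ref{eq-psi}) gives $H-\Psi\le H^2/\kappa\le\nu^{2/3}$, and Theorem~\ref{th-2} gives the upper bound. Otherwise $\sqrt\kappa\le\nu^{2/3}$, and Theorem~\ref{th-4} gives it.
\end{proof}

\subsection{Comparison}
Table~\ref{tb1} compares the optimum with $\min\{H,\kappa\}$, the leading term of the better of WFQ and fixed cyclic windows when $\gamma\ll l^M$. Paying at every hop is asymptotically optimal when $1-u\ll1/H$. Fixed windows are asymptotically optimal when $1-u\gg1/H$. Between these regimes neither is optimal, and at $H=\kappa$ the pace-car scheduler saves about 46\% of the leading term.

\begin{table}[htb]
\caption{The optimal leading term relative to the two classical designs}\label{tb1}
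\centering
\begin{tabular}{|r|c|c|c|c|c|}
\hline
$H/\kappa$ & $1/4$ & $1/2$ & $1$ & $2$ & $4$\\ \hline
$\Psi/\min\{H,\kappa\}$ & 0.81 & 0.69 & 0.54 & 0.75 & 0.91\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec-6}
At a single node, the cost of packetization can be removed by a sharper analysis \cite{Jiang24}. Across a heavily loaded network with variable packet lengths, no open-loop scheduler can remove it in general. We have determined this cost in the limit of many identical flows per link: exactly at full load, and to leading order for long paths and high loads when order is preserved.

The limits of these results should be kept in mind. The quantity $D^*$ refers to the worst topology, and the butterfly that we use has large switches and a size exponential in $H$. Networks in which flows travel together may allow smaller delays. The lower bounds do not cover feedback, forwarding of fragments without reassembly, or guarantees that may fail with positive probability. We have also left open whether reordering can improve on $\Psi$ below full load, and what the exact optimum is for a fixed number of flows per link.

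\appendix

\noindent{\bf A. Proof of Lemma \ref{lm-edf}}
\begin{proof}
Let a packet with deadline $t$ complete at time $F$. Let $[s',F]$ be the longest interval ending at $F$ in which the link continuously sends packets with deadlines at most $t$.

If the link is idle just before $s'$, put $s=s'$. Otherwise it is sending a packet with a later deadline, and we let $s\ge s'-l^M/c$ be the start of that packet. By the EDF rule, all packets sent in $[s',F]$ were released at or after $s$. In particular, $s\le t$.

Hence $c(F-s')\le c(t-s+\epsilon_0)$, which gives $F\le t+\epsilon_0+l^M/c$.
\end{proof}

\noindent{\bf B. Proof of Lemma \ref{lm-phase}, and its finer form}
\begin{proof}
Choose the $\theta_f$ independently and uniformly in $[0,K)$. On a link with $n\le N$ flows, the points $\theta_f+o_{f,e}$ modulo $K$ are independent and uniform. Call the link bad if, for some $x\in[0,K)$, the number of these points in $[0,x]$ differs from $nx/K$ by more than $N\delta/2$.

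The empirical distribution function of $n$ independent samples deviates from the true one by more than $\zeta$ with probability at most $2\exp(-2n\zeta^2)$ \cite{Massart}. So a link is bad with probability at most
$$2\exp(-N\delta^2/2)\le1/(\mathrm{e}NH).$$

The local lemma \cite{AS} states that finitely many events of probability at most $p$, each mutually independent of all but at most $k$ others, can all be avoided if $\mathrm{e}p(k+1)\le1$. A link shares flows with at most $N(H-1)$ other links, so some choice of phases has no bad link.

For this choice, the counting function of the periodic points differs from a linear function of slope $n/K$ by at most $N\delta/2$ everywhere. An interval of length $y$ thus contains at most $ny/K+N\delta$ points.
\end{proof}

\emph{The finer form.} Theorem~\ref{th-4} counts the flows on a link separately for each hop position, and this requires a larger error parameter than the one defined in Section~\ref{sec-2}. In the statement and proof of Theorem~\ref{th-4}, $\delta$ is therefore to be taken as
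$$\delta=\sqrt{2H\ln(2\mathrm{e}NH)/N}.$$
This value still tends to $0$ as $N\to\infty$, so Corollary~\ref{cor-2} is unaffected.

To prove the finer form, repeat the argument above with one bad event for each pair of a link and a hop position $h$ with $N_h\ge1$. Use the threshold $\delta_h/2$, where
$$\delta_h=\sqrt{2N_h\ln(2\mathrm{e}NH)}.$$
Each event has probability at most $2\exp(-\delta_h^2/(2N_h))=1/(\mathrm{e}NH)$. It involves at most $N$ flows, and each flow takes part in at most $H$ events, so the local lemma applies as before. Every interval of length $y$ then contains at most $N_hy/K+\delta_h$ points of the group. By the Cauchy--Schwarz inequality,
$$\sum_h\delta_h\le\sqrt{2HN\ln(2\mathrm{e}NH)}=N\delta .$$

\end{document}
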